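\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Critical exponents for concentration\\
near the mean of $s$-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the random vectors $X$ in $\R^n$ with zero mean, identity
covariance matrix, and an $s$-concave p.d.f.\ $f_X$, where $s\le0$.
The infimum of $f_X(0)$ is attained by the uniform distribution on a ball
if $s\ge-2/(n+2)$, and it equals $0$ for every smaller $s$. At the critical
exponent the minimizers form an explicit $n$-parameter family. We also find
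the order in $\de\in(0,1]$ of the infimum of $P(|X|<\de)$; the best lower
bound of the form $\de/(A+B\de)$ on $P(0<X<\de)$, for $n=1$ and $s>-1/2$;
and the exact range of $s$ in which the uniform distribution stays extremal
when the covariance condition is replaced by one on a moment of order
$p\ge1$ of a norm.
\end{abstract}

\section{Summary and discussion}

For real $s<0$, a function $f\colon\R^n\to[0,\infty)$ is called
\emph{$s$-concave} if $f^s$ is convex, with $0^s:=\infty$. For $s=0$ the term
means that $f$ is log-concave, and for $s=-\infty$ that all the sets
$\{f>t\}$ are convex. Write $L_{n,s}$ for the class of random vectors $X$ in
$\R^n$ that have an $s$-concave p.d.f.\ $f_X$ and satisfy $EX=0$ and
$EXX^\top=I$. These classes grow as $s$ decreases. Let $|\cdot|$ be the
Euclidean norm and $\omega_n$ the volume of its unit ball, and put
\[
 s_n:=-\frac2{n+2},\qquad \kappa_n:=\frac1{\omega_n(n+2)^{n/2}}.
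\]

Pinelis \cite{P} proved that, for $X\in L_{1,0}$ and $\de>0$,
\begin{equation}\label{eq:P}
 P(0<X<\de)\ge\frac{\de}{72(1+4.19\,\de)},
 \qquad\text{and hence}\qquad f_X(0)\ge\frac1{72}.
\end{equation}
His argument draws on log-concavity essentially only for unimodality and for
the inequality $E|X|\ge1/2$. This suggests a question: \emph{how much
concavity is needed to keep mass near the mean?} One might expect the best
bound on $f_X(0)$ to deteriorate gradually as $s$ decreases. Instead, it
stays constant and then drops to $0$.

\begin{theorem}\label{th:density}
For all $n\ge1$ and all real $s\le0$,
\[
 \inf_{X\in L_{n,s}}f_X(0)=
 \begin{cases}
  \kappa_n&\text{if }s\ge s_n,\\
  0&\text{if }s<s_n.
 \end{cases}
\]
If $s>s_n$, the only minimizing distribution is the uniform one on the ball
$\{|x|^2<n+2\}$. If $s=s_n$, the minimizing distributions are exactly those
with the p.d.f.'s
\begin{equation}\label{eq:g}
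 g_a(x):=\frac{\kappa_n}{(1+a\cdot x)^{(n+2)/2}}\,
 1\big\{|x|^2<(n+2)(1+a\cdot x)\big\},\qquad a\in\R^n.
\end{equation}
\end{theorem}

The full-dimensional convex measures of Borell \cite{Bor} are the measures
with a $(-1/n)$-concave density. Since $-1/n\ge s_n$ exactly when $n\ge2$,
an affine change of variables gives the following.

\begin{corollary}\label{cor:convex}
If $n\ge2$ and $X$ has a convex distribution on $\R^n$ with a finite
nonsingular covariance matrix $\Sigma$, then
$f_X(EX)\sqrt{\det\Sigma}\ge\kappa_n$. For $n=1$, this fails with any
positive constant in place of $\kappa_1$.
\end{corollary}

On the line, then, $f_X(0)\ge1/\sqrt{12}$ for all $s\ge-2/3$. The first
inequality in \eqref{eq:P} has a different critical exponent. Let
\[
 c_s:=\Big(\frac{1+2s}{1+s}\Big)^{(1+s)/s}
 \quad\text{for }-\tfrac12<s<0,\qquad c_0:=e.
\]

\begin{theorem}\label{th:one}
If $-1/2<s\le0$, then for all $X\in L_{1,s}$ and $\de>0$
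\begin{equation}\label{eq:one}
 P(0<X<\de)\ge\frac{\de}{\sqrt{12}+c_s\de}.
\end{equation}
If the same is true with the bound $\de/(A+B\de)$, where $A,B>0$, then
$A\ge\sqrt{12}$ and $B\ge c_s$. If $s\le-1/2$, then the infimum of
$P(0<X<\de)$ over $L_{1,s}$ is $0$ for every $\de>0$.
\end{theorem}

In particular, the optimal form of the first bound in \eqref{eq:P} is
$\de/(\sqrt{12}+e\de)$. A full neighborhood of the mean retains some mass for
every $s$, and here $s_n$ is the point where the order of that mass begins
to change.

\begin{theorem}\label{th:ball}
There is a real $C_n>0$, depending only on $n$, such that for all
$s\in[-\infty,0]$ and $\de\in(0,1]$
\[
 \frac{\de^{\gamma}}{C_n}\le\inf_{X\in L_{n,s}}P(|X|<\de)\le C_n\de^{\gamma},
 \qquad
 \gamma:=\begin{cases}
  n&\text{if }s\ge s_n,\\
  2n+2+2/s&\text{if }s<s_n,
 \end{cases}
\]
with $2/(-\infty):=0$.
\end{theorem}

The last result locates the critical exponent for other moments and norms.

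\begin{theorem}\label{th:p}
Let $\|\cdot\|$ be a norm on $\R^n$ with unit ball $K$, and let $p\ge1$ and
$s\le0$ be real. The inequality
\begin{equation}\label{eq:p}
 f_X(0)\,\vol(K)\,\Big(\frac{n+p}n\,E\|X\|^p\Big)^{n/p}\ge1
\end{equation}
holds for all zero-mean $X$ with an $s$-concave p.d.f.\ if and only if
\begin{equation}\label{eq:range}
 s\ge-\frac p{n+\max(p,2)}.
\end{equation}
The uniform distribution on $K$ gives equality in \eqref{eq:p}. If $p\ge2$
and \eqref{eq:range} fails, then the infimum of the left-hand side of
\eqref{eq:p} over such $X$ is $0$.
\end{theorem}

\bigskip

The closest earlier results known to us are these.
\begin{enumerate}[(i)]
\item With $\sup f_X$ in place of $f_X(0)$, the bound $\kappa_n$ and
inequality \eqref{eq:p} are classical and need no concavity; see Hensley
\cite{H}, Ball \cite{Ball}, and Milman and Pajor \cite{MP}. This covers
even $s$-concave densities.

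\item For log-concave densities on the line, the sharp lower bound on
$f_X(0)$ is due to Fradelizi \cite[Theorem~8]{F}. (As $1/\sqrt{12}<1/e$, the
uniform distribution already shows that \cite[Conjecture~1.3]{P} fails for
small $\de$.) Fradelizi and Mar\'in Sola \cite[Section~3]{FM} remarked that,
to their knowledge, the minimizer of $f_X(0)$ over $L_{n,0}$ was known only
for $n=1$. The case $s=0$ of Theorem~\ref{th:density} identifies it for
all $n$.

\item For $s<0$, Balcan and Zhang \cite{BZ} gave nonsharp density bounds,
which on the line require $s>-1/3$. For $s>-1/(n+1)$, a positive bound on
$f_X(0)$ follows from (i) and the comparison of $f_X(0)$ with $\sup f_X$ in
\cite{A}. One can go further with a moment--entropy argument
(cf.\ \cite{LYZ}): by the inequalities of Jensen and H\"older, if $EX=0$ and
$-p/(n+p)<s<0$, then
\begin{equation}\label{eq:holder}
 f_X(0)^s\le\int f_X^{1+s}\le(1+E\|X\|^p)^{1+s}
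 \Big(\int(1+\|x\|^p)^{(1+s)/s}dx\Big)^{-s}.
\end{equation}
For $p=2$, the resulting lower bound on $f_X(0)$ tends to $0$ as
$s\downarrow s_n$, whereas the true infimum does not move.

\item The sharp inequality $P(X>0)\ge1/c_s$ and its breakdown at $s=-1/2$ are
known \cite{BOS,FLLMT}. They account for the constant $c_s$ and for the last
assertion in Theorem~\ref{th:one}.

\item Exact one-sided and two-sided tail bounds over $L_{1,0}$ are given in
\cite{P2} and \cite{GZ}. For standardized unimodal distributions on the line
and $\de\le1$, the exact lower bound on $P(|X|<\de)$ is
$16\de^4/(9(1+\de^2)^2)$; this was stated by Bottomley and proved in
\cite[Theorem~1.1]{GZ}. It corresponds to the case $n=1$, $s=-\infty$ of
Theorem~\ref{th:ball}.
\end{enumerate}

As in the classical proofs of (i), we integrate the density against a
quadratic polynomial. The additional ingredient is that all the functions
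\eqref{eq:g} have the same value at $0$ and the same moments of orders $0$,
$1$, and $2$. This is checked by a form of the Cauchy--Schl\"omilch
substitution (see \cite{Bak}). The weight and the quadratic-over-linear
expression in \eqref{eq:g} also occur in Minami's multivariate inverse
Gaussian density \cite{Min}.

\bigskip

We leave two questions open. The first is the value of the infimum of the
left-hand side of \eqref{eq:p} when $1\le p<2$ and $-p/(n+p)<s<-p/(n+2)$; by
\eqref{eq:holder} and Theorem~\ref{th:p}, it lies strictly between $0$ and
$1$. The second is whether the uniform distribution on the ball minimizes
$P(|X|<\de)$ over $L_{n,s_n}$ for all small enough $\de$.

\section{Proof of Theorem~\ref{th:density}}

We often write $s=-1/\beta$, with $\beta=0$ standing for $s=-\infty$. The
letter $C$ denotes positive constants that depend only on $n$ and may differ
from one occurrence to the next. For $a,x\in\R^n$, let
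\[
 \ell_a(x):=1+a\cdot x,\qquad q_a(x):=(n+2)\ell_a(x)-|x|^2.
\]
The set $\{q_a>0\}$ is an open ball, which contains $0$ and lies in
$\{\ell_a>0\}$. Also,
\begin{equation}\label{eq:Eq}
 Eq_a(X)=2\quad\text{whenever }EX=0\text{ and }EXX^\top=I.
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $\beta>0$, and let $X$ have zero mean and a $(-1/\beta)$-concave p.d.f.\
$f$. Then $f$ is positive and continuous near $0$, and for some $a\in\R^n$
\[
 f\le f(0)\,\ell_a^{-\beta}\quad\text{on }\{\ell_a>0\}.
\]
\end{lemma}

\begin{proof}
If $0$ were not interior to the convex set $\{f>0\}$, we would have
$\theta\cdot X\ge0$ a.s.\ for some $\theta\ne0$. Then $EX=0$ would force
$\theta\cdot X=0$ a.s., which is impossible since $X$ has a density. Hence the
convex function $V:=f^{-1/\beta}$ is finite and continuous near $0$ and has a
subgradient at $0$. Writing this subgradient as $V(0)a$, we get
$V\ge V(0)\ell_a$.
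\end{proof}

\begin{lemma}\label{lem:family}
For each $a\in\R^n$, the function $g_a$ is the p.d.f.\ of a random vector in
$L_{n,s_n}$, and $g_a(0)=\kappa_n$.
\end{lemma}

\begin{proof}
The function $g_a^{s_n}$ is affine on the ball $\{q_a>0\}$ and infinite
elsewhere, so it is convex. Clearly $g_a(0)=\kappa_n$.

To find the moments, substitute $u=x/\sqrt{\ell_a(x)}$. This is a
diffeomorphism of $\{\ell_a>0\}$ onto $\R^n$. Its inverse is $x=\rho u$, where
$\rho=\rho(u)=\sqrt{\ell_a(x)}$ is the only positive root of
$\rho-1/\rho=a\cdot u$. In particular,
\begin{equation}\label{eq:rho}
 \rho(-u)=1/\rho(u).
\end{equation}
The Jacobian determinant of the map $x\mapsto u$ is
\[
 \ell_a^{-n/2}\Big(1-\frac{a\cdot x}{2\ell_a}\Big)
 =\ell_a^{-(n+2)/2}\,\frac{1+\rho^2}2.
\]
So, with $U$ uniform on the ball $\{|u|^2<n+2\}$, whose volume is
$1/\kappa_n$, and with $m_j:=2\rho^j/(1+\rho^2)$, we have
\[
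 \int g_a=Em_0(U),\qquad \int x\,g_a\,dx=E\,m_1(U)U,\qquad
 \int xx^\top g_a\,dx=E\,m_2(U)UU^\top.
\]
By \eqref{eq:rho}, $m_1$ is even, and $m_j(u)+m_j(-u)=2$ for $j=0,2$. Since
$U$ is symmetric, the three integrals equal $1$, $0$, and $EUU^\top=I$.
\end{proof}

The next lemma provides the examples below the critical exponent.

\begin{lemma}\label{lem:example}
Let $0\le\beta\le(n+2)/2$.
\begin{enumerate}[(a)]
\item For each real $M\ge1$ there is a random vector $Y$ with a
$(-1/\beta)$-concave p.d.f.\ such that $|Y|\le\sqrt2$, $E|Y|\le C/M$, and
\[
 f_Y(y)\le CM^{\beta-1}\quad\text{if }|y-EY|\le\frac1{2(n+1)M}.
\]
\item There is some $\de_0>0$, depending only on $n$, such that for each
$\de\in(0,\de_0]$ some $X\in L_{n,-1/\beta}$ satisfies
$f_X(x)\le C\de^{n+2-2\beta}$ whenever $|x|\le\de$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b:=1/(4(n+1)M)$. For $A\ge1$ and $t\in(0,1)$, let
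\[
 h(t):=\begin{cases}
 A&\text{if }t\le b,\\
 \min\big(A,(t-b)^{-\beta}\big)&\text{if }t>b.
 \end{cases}
\]
Then $h\ge1$ and $h$ is nonincreasing. If $\beta>0$, the function
$h(t)^{-1/\beta}=\max(A^{-1/\beta},t-b)$ is convex. The integral
$\int_0^1t^{n-1}h(t)\,dt$ is continuous in $A$, equals $1/n$ at $A=1$, and
tends to $\infty$ with $A$. Choose $A$ so that it equals $M$.

Let $Y=(T,Z)\in\R\times\R^{n-1}$ have the $(-1/\beta)$-concave p.d.f.
\[
 f_Y(t,z):=\frac{h(t)}{\omega_{n-1}M}\,1\{|z|<t<1\}
\]
(for $n=1$, read $|z|=0$ and $\omega_0=1$). Then $|Y|\le\sqrt2\,T$, and $T$
has the p.d.f.\ $t^{n-1}h(t)/M$ on $(0,1)$. Since $h\ge1$, and
$h(t)\le(t/2)^{-\beta}$ for $t\ge2b$,
\[
 4b=\frac1M\int_0^1t^n\,dt\le ET\le
 2b+\frac{2^\beta}M\int_0^1t^{n-\beta}\,dt\le\frac CM,
\]
where we used $n-\beta\ge-1/2$. Finally, if $y=(t,z)$ and $|y-EY|\le2b$, then
$t\ge2b$, so that $f_Y(y)\le b^{-\beta}/(\omega_{n-1}M)\le CM^{\beta-1}$.

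(b) Let $\Sigma$ be the covariance matrix of $Y$ and
$X:=\Sigma^{-1/2}(Y-EY)$. The eigenvalues of $\Sigma$ do not exceed
$E|Y|^2\le C/M$. So, by (a), for a suitable $\de_0=\de_0(n)>0$,
\[
 f_X(x)=\sqrt{\det\Sigma}\;f_Y(EY+\Sigma^{1/2}x)\le CM^{\beta-1-n/2}
 \quad\text{if }|x|\le\de_0M^{-1/2}.
\]
Now take $M=(\de_0/\de)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:density}]
Let $X\in L_{n,s_n}$ and $f:=f_X$. Lemma~\ref{lem:tangent} with
$\beta=(n+2)/2$ gives a vector $a$ such that $f\le(f(0)/\kappa_n)\,g_a$ on
$\{q_a>0\}$. By Lemma~\ref{lem:family}, identity \eqref{eq:Eq} applies both to
$f$ and to $g_a$. Hence
\[
 2=\int q_af\le\int_{\{q_a>0\}}q_af
 \le\frac{f(0)}{\kappa_n}\int q_ag_a=\frac{2f(0)}{\kappa_n}.
\]
Thus $f(0)\ge\kappa_n$. If $f(0)=\kappa_n$, then $f=0$ a.e.\ on $\{q_a<0\}$
and $f=g_a$ a.e.\ on $\{q_a>0\}$. Together with Lemma~\ref{lem:family}, this
settles the case $s=s_n$.

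Let $s_n<s\le0$. Then $L_{n,s}\subseteq L_{n,s_n}$, and $g_0$ is $s$-concave.
If $a\ne0$ and $s<0$, then on $\{q_a>0\}$ the function $g_a^s$ is a positive
multiple of $\ell_a^{s/s_n}$, which is strictly concave in the direction $a$.
So for $a\ne0$ the distribution with p.d.f.\ $g_a$ has no $s$-concave density,
and therefore no log-concave one either.

If $s<s_n$, then $\beta=-1/s<(n+2)/2$, and it suffices to let
$\de\downarrow0$ in Lemma~\ref{lem:example}(b).
\end{proof}

\section{Proof of Theorem~\ref{th:one}}

\begin{lemma}\label{lem:harmonic}
If a real zero-mean random variable $X$ has a $(-1/2)$-concave p.d.f.\ $f$,
then for all $\de>0$
\[
 P(0<X<\de)\ge\frac{\de}{1/f(0)+\de/P(X>0)}.
\]
\end{lemma}

\begin{proof}
Let $S:=P(X>0)$ and $g(x):=f(0)\,(1+f(0)x/S)^{-2}$ for $x\ge0$. The function
$f^{-1/2}-g^{-1/2}$ is convex on $[0,\infty)$ and vanishes at $0$. So the set
$\{x\ge0\colon f(x)\ge g(x)\}$ is an interval containing $0$. Also,
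$\int_0^\infty f=S=\int_0^\infty g$. Therefore
$\int_0^\de f\ge\int_0^\de g=\de/(1/f(0)+\de/S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
We use the following Gr\"unbaum-type inequality: if $-1/2<s\le0$ and a real
zero-mean $X$ has an $s$-concave p.d.f., then $P(X>0)\ge1/c_s$. See
\cite{BOS} or \cite[Theorem~1.4]{FLLMT}; the concavity parameter of the
measure in the latter theorem is our $s/(1+s)$. By Theorem~\ref{th:density},
$f_X(0)\ge\kappa_1=1/\sqrt{12}$. Now \eqref{eq:one} follows from
Lemma~\ref{lem:harmonic}.

Suppose that $\de/(A+B\de)$ is a valid bound. Taking $X$ uniform and letting
$\de\downarrow0$ gives $A\ge\sqrt{12}$. Letting $\de\to\infty$ gives
$P(X>0)\ge1/B$ for all $X\in L_{1,s}$. For $s=0$, the centered exponential
distribution then yields $B\ge e$. For $s<0$, let $Y_R$ have a p.d.f.\
proportional to $y^{1/s}$ on $(1,R)$, so that its standardization is in
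$L_{1,s}$. If $s>-1/2$ and $R\to\infty$, then
\[
 EY_R\to\frac{1+s}{1+2s},\qquad
 P(Y_R>EY_R)\to\Big(\frac{1+s}{1+2s}\Big)^{(1+s)/s}=\frac1{c_s},
\]
so that $B\ge c_s$. If $s=-1/2$, then $EY_R\ge\ln R$ and
$P(Y_R>EY_R)\le1/\ln R\to0$. This gives the last assertion for $s=-1/2$, and
hence for all smaller $s$.
\end{proof}

\section{Proof of Theorem~\ref{th:ball}}

The slope in Lemma~\ref{lem:tangent} may reflect the behavior of $f$ only at
distances much smaller than $\de$. We replace it by a slope adapted to a
given scale. Let $B_r:=\{x\colon|x|<r\}$ and $z_+:=\max(0,z)$.

\begin{lemma}\label{lem:slope}
Let $\beta\ge0$ and $r>0$, and let $f$ be a $(-1/\beta)$-concave p.d.f.\ with
zero mean. Then there is some $a\in\R^n$ with $|a|\le1/r$ such that each of
the sets
\[
 G_\tau:=\{x\colon\ell_a(x)>0,\ f(x)\ell_a(x)^\beta>\tau\},\qquad\tau>0,
\]
is convex and either is empty or meets $B_r$.
\end{lemma}

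\begin{proof}
Observe that $|a|\le1/r$ implies $\ell_a>0$ on $B_r$.

Let first $\beta=0$; the sets $G_\tau$ are then convex for any $a$. Put
$S:=\sup_{B_r}f$. If $\{f>S\}$ is empty, take $a=0$. Otherwise this convex set
can be separated from $B_r$, so that it lies in $\{\theta\cdot x\le-r\}$ for a
unit vector $\theta$; take $a=\theta/r$. In both cases $f\le S$ on
$\{\ell_a>0\}$, which is what we need.

Let now $\beta>0$ and $V:=f^{-1/\beta}$. For any $a$, the set
$G_\tau=\{V<\tau^{-1/\beta}\ell_a\}$ is convex. Put
\[
 m:=\inf_{x\in B_r}\frac{V(x)}{r-|x|},
\]
which is finite by Lemma~\ref{lem:tangent}. If $m=0$, then $f$ is unbounded on
$B_r$, and we take $a=0$. If $m>0$, then the convex function $V$ majorizes the
continuous concave function $m(r-|x|)$ on $\R^n$. By separation, there is an
affine function $\Lambda$ with
\[
 V(x)\ge\Lambda(x)\ge m(r-|x|)\quad\text{for all }x.
\]
The second inequality gives $\Lambda(0)\ge mr$ and $|\nabla\Lambda|\le m$, so
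$\Lambda=\Lambda(0)\ell_a$ with $|a|\le1/r$. We have $\Lambda/V\le1$
everywhere, while $\sup_{B_r}\Lambda/V=1$ by the definition of $m$. Thus
$f\ell_a^\beta=(\ell_a/V)^\beta$ has the same supremum over $B_r$ as over
$\{\ell_a>0\}$.
\end{proof}

\begin{lemma}\label{lem:rays}
Let $0\le\beta\le(n+2)/2$, $0<r\le1$, and $|a|\le1/r$. If a convex set
$G\subseteq\{\ell_a>0\}$ meets $B_r$, then
\[
 \int_G(q_a)_+\,\ell_a^{-\beta}
 \le Cr^{-(2n+2-2\beta)}\int_{G\cap B_{3r}}\ell_a^{-\beta}.
\]
\end{lemma}

\begin{proof}
Use polar coordinates $x=x_0+t\theta$ about a point $x_0\in G\cap B_r$. Fix
the unit vector $\theta$. The values $t\ge0$ with $x\in G$ form an interval
with endpoints $0$ and $R\in[0,\infty]$. Write $\ell$ and $q$ for the values
of $\ell_a$ and $q_a$ along the ray, and let $D:=4(n+2)$. Since $t<2r$ implies
$x\in B_{3r}$, it is enough to prove that
\begin{equation}\label{eq:ray}
 \int_0^Rq_+\ell^{-\beta}t^{n-1}dt\le Cr^{-(2n+2-2\beta)}N,
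 \qquad N:=\int_0^{\min(R,2r)}\ell^{-\beta}t^{n-1}dt.
\end{equation}

For $t<2r$ we have $\ell<4$ and $q<D$. So these $t$ contribute at most $DN$ to
the left-hand side of \eqref{eq:ray}, and we may assume that $R>2r$. Then
\begin{equation}\label{eq:N}
 N\ge4^{-\beta}(2r)^n/n.
\end{equation}

Suppose that $t\ge2r$ and $q>0$. Then $|x|\ge t/2\ge r$, so
$\ell\le2|x|/r$; moreover, $4|x|^2<D\ell$. It follows that $t^2<D\ell$ and
$\ell<D/r^2$, whence
\[
 q\,\ell^{-\beta}\le(n+2)\,\ell^{(n+2)/2-\beta}\,\ell^{-n/2}
 \le Cr^{-(n+2-2\beta)}\ell^{-n/2}.
\]
Next, $u:=t/\sqrt\ell$ is increasing in $t\in(0,R)$, with
\[
 \frac{d\ln u}{d\ln t}=\frac{\ell+\ell_a(x_0)}{2\ell}\ge\frac12.
\]
Since $\ell^{-n/2}t^{n-1}dt=u^n\,dt/t$, we conclude that
\[
 \int_{2r}^Rq_+\ell^{-\beta}t^{n-1}dt
 \le Cr^{-(n+2-2\beta)}\int_0^{\sqrt D}2u^{n-1}du
 \le Cr^{-(n+2-2\beta)}.
\]
In view of \eqref{eq:N}, this proves \eqref{eq:ray}.
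\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
For the lower bound, we may assume that $s\le s_n$, because the classes are
nested and $2n+2+2/s_n=n$. Then $\beta=-1/s\in[0,(n+2)/2]$ and
$\gamma=2n+2-2\beta$. Given $X\in L_{n,s}$, apply Lemma~\ref{lem:slope} to
$f_X$ with $r=\de/3$. On $\{\ell_a>0\}$ we have
$f_X=\ell_a^{-\beta}\int_0^\infty1_{G_\tau}\,d\tau$; this is a weighted
analogue of the decomposition in the proof of \cite[Lemma~2.3]{P}. By
\eqref{eq:Eq} and Lemma~\ref{lem:rays},
\begin{align*}
 2\le\int(q_a)_+f_X
 &=\int_0^\infty d\tau\int_{G_\tau}(q_a)_+\,\ell_a^{-\beta}\\
 &\le C\de^{-\gamma}\int_0^\infty d\tau\int_{G_\tau\cap B_\de}\ell_a^{-\beta}
 \le C\de^{-\gamma}P(|X|<\de).
\end{align*}

For $s\ge s_n$, the upper bound is given by the p.d.f.\ $g_0$. For $s<s_n$, it
follows from Lemma~\ref{lem:example}(b) if $\de\le\de_0$, and from
$P(|X|<\de)\le1$ if $\de>\de_0$.
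\end{proof}

\section{Proof of Theorem~\ref{th:p}}

Let $\alpha:=1/p$, $\bar\alpha:=1-\alpha$, and
$\beta_*:=(n+\max(p,2))/p$, so that \eqref{eq:range} reads
$s\ge-1/\beta_*$. The function
\[
 W(v):=e^{\bar\alpha v}-e^{-\alpha v}=2e^{(1/2-\alpha)v}\sinh(v/2)
\]
is an increasing diffeomorphism of $\R$ onto $\R$ if $p>1$, and onto
$(-\infty,1)$ if $p=1$. Define $H$ on the range of $W$ by
\[
 H(W(v)):=\frac{e^{(2-\alpha\max(p,2))v}}{\bar\alpha e^v+\alpha}.
\]
Then $H(0)=1$. If $p=1$, then $H=1$ on $(-\infty,1)$, and we set $H:=0$ on
$[1,\infty)$.

\begin{lemma}\label{lem:H}
For all real $w$, we have $H(w)+H(-w)\le2$. If $p<2$, then $H''(0)=0$.
\end{lemma}

\begin{proof}
We may assume that $p>1$ and $w>0$. Define $v_1,v_2>0$ by $W(v_1)=w$ and
$W(-v_2)=-w$. Since $W(v)=-e^{(1-2\alpha)v}W(-v)$, we have $v_1\le v_2$ if
$p\ge2$, and $v_1\ge v_2$ if $p<2$.

Let $p\ge2$. Then $H(W(v))=1/(\bar\alpha+\alpha e^{-v})$ increases in $v$, and
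$2\bar\alpha\ge1$. So, with $z:=\cosh v_1-1$,
\[
 H(w)+H(-w)\le\frac1{\bar\alpha+\alpha e^{-v_1}}
 +\frac1{\bar\alpha+\alpha e^{v_1}}
 =\frac{2(1+\alpha z)}{1+2\bar\alpha\alpha z}\le2.
\]

Let now $1<p<2$, and put $\sigma:=\alpha-\bar\alpha>0$. Here
$H(W(v))=e^{2\bar\alpha v}/(\bar\alpha e^v+\alpha)$ and
$W'(v)=e^{-\alpha v}(\bar\alpha e^v+\alpha)$. Differentiating, we obtain
\begin{equation}\label{eq:H'}
 H'(W(v))=\bar\alpha\,\frac{k(v)}{\varphi(v)^3},
\end{equation}
where
\[
 k(v):=(1+\sigma)e^{\sigma v}-\sigma e^{(1+\sigma)v},\qquad
 \varphi(v):=\bar\alpha e^{\alpha v}+\alpha e^{-\bar\alpha v}.
\]
As $k'(0)=\varphi'(0)=0$, we get $H''(0)=0$. On $(0,\infty)$, the function $k$
decreases and $\varphi$ increases. Also, $(\sinh t)/t$ increases in $t>0$, so
for $v>0$
\begin{align*}
 k(v)-k(-v)&=2(1+\sigma)\sinh(\sigma v)-2\sigma\sinh((1+\sigma)v)\le0,\\
 \varphi(v)-\varphi(-v)&=2\bar\alpha\sinh(\alpha v)
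 -2\alpha\sinh(\bar\alpha v)\ge0.
\end{align*}
Since $v_1\ge v_2$, it follows that $k(v_1)\le k(-v_2)$ and
$\varphi(v_1)\ge\varphi(-v_2)>0$. Moreover, $k(-v_2)>0$. By \eqref{eq:H'},
$H'(w)\le H'(-w)$. Thus $H(w)+H(-w)$ is nonincreasing in $w\ge0$, and it
equals $2$ at $w=0$.
\end{proof}

\begin{lemma}\label{lem:J}
For all $a\in\R^n$,
\[
 J(a):=\int_{\{\ell_a>0\}}\big(\ell_a(x)-\|x\|^p\big)_+\,
 \ell_a(x)^{-\beta_*}dx\le J(0)=\frac p{n+p}\vol(K).
\]
\end{lemma}

\begin{proof}
Substitute $u=x\,\ell_a(x)^{-\alpha}$ and write $\ell_a(x)=e^v$. Then
$a\cdot u=W(v)$ and $x=e^{\alpha v}u$. So $x\mapsto u$ is a diffeomorphism of
$\{\ell_a>0\}$ onto $\{u\colon a\cdot u\in W(\R)\}$. Its Jacobian determinant
is
\[
 \ell_a^{-n\alpha}\Big(1-\alpha\,\frac{a\cdot x}{\ell_a}\Big)
 =\ell_a^{-n\alpha-1}(\bar\alpha\ell_a+\alpha).
\]
Therefore
\begin{equation}\label{eq:subst}
 \ell_a(x)-\|x\|^p=\ell_a(x)\,(1-\|u\|^p),\qquad
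 \ell_a(x)^{1-\beta_*}dx=H(a\cdot u)\,du,
\end{equation}
and $J(a)=\int_K(1-\|u\|^p)H(a\cdot u)\,du$. Since $K=-K$,
Lemma~\ref{lem:H} gives
$J(a)\le\int_K(1-\|u\|^p)\,du=\frac p{n+p}\vol(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:p}]
If $X$ is uniform on $K$, then $E\|X\|^p=n/(n+p)$, and \eqref{eq:p} is an
equality.

\emph{Sufficiency of \eqref{eq:range}.} Under this condition, $f_X$ is
$(-1/\beta_*)$-concave. We may assume that $E\|X\|^p<\infty$ and then, by
rescaling, that $E\|X\|^p=n/(n+p)$. With $a$ as in Lemma~\ref{lem:tangent},
Lemma~\ref{lem:J} gives
\[
 \frac p{n+p}=E\big(\ell_a(X)-\|X\|^p\big)\le f_X(0)J(a)
 \le\frac p{n+p}\,f_X(0)\vol(K),
\]
which is \eqref{eq:p}.

In the rest of the proof \eqref{eq:range} fails, so that
$0<\beta:=-1/s<\beta_*$.

\emph{Necessity for $p\ge2$.} Now $\beta<1+n/p\le(n+2)/2$. Let $X:=Y-EY$, with
$Y$ from Lemma~\ref{lem:example}(a), and let $M\to\infty$. Since
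$|X|\le2\sqrt2$ and $E|X|=O(1/M)$, we have $E\|X\|^p=O(1/M)$. So the left-hand
side of \eqref{eq:p} is $O(M^{\beta-1-n/p})$ and tends to $0$.

\emph{Necessity for $1\le p<2$.} Let $a:=(\ep,0,\dots,0)$ with
$\ep\downarrow0$, and let $\Omega:=\{x\colon\|x\|^p<\ell_a(x)\}$. This set is
convex. For small $\ep$, the substitution in Lemma~\ref{lem:J} maps it onto
the interior of $K$, with $x=u+O(\ep)$ uniformly. So the function
\[
 g(x):=\Big(1+\frac{\beta_*}{\beta}\,\ep x_1\Big)^{-\beta}1_\Omega(x)
\]
is well defined and $s$-concave. Expanding its logarithm, we find that,
uniformly on $\Omega$,
\[
 g(x)=\ell_a(x)^{-\beta_*}\big(1+\eta\,\ep^2u_1^2+O(\ep^3)\big),
 \qquad \eta:=\frac{\beta_*}2\Big(\frac{\beta_*}\beta-1\Big)>0.
\]
By \eqref{eq:subst}, the equality $H''(0)=0$, and the symmetry of $K$,
\begin{equation}\label{eq:gain}
 \int\big(\ell_a(x)-\|x\|^p\big)g(x)\,dx
 =J(0)\big(1+\eta_1\ep^2+O(\ep^3)\big),
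\end{equation}
where $\eta_1:=\eta\int_K(1-\|u\|^p)u_1^2\,du/J(0)>0$.

Also by \eqref{eq:subst}, $x\,\ell_a(x)^{-\beta_*}dx=u\,du/\varphi(v)$, where
$W(v)=\ep u_1$ and $\varphi$ is as in the proof of Lemma~\ref{lem:H}
($\varphi=1$ if $p=1$). Since $\varphi(0)=1$ and $\varphi'(0)=0$, for some
real $\eta_2$ we get
\[
 \int x\,g(x)\,dx=\int_Ku\,\big(1+\eta_2\ep^2u_1^2+O(\ep^3)\big)\,du=O(\ep^3).
\]

Let $Y$ have the p.d.f.\ $g/\!\int g$, and put $X:=Y-EY$ and $\mu:=E\|X\|^p$.
Then $\int g\to\vol(K)$, $\mu\to n/(n+p)$, and $EY=O(\ep^3)$. Hence
$f_X(0)=(1+O(\ep^3))/\!\int g$, and the left-hand side of \eqref{eq:gain}
equals $(1-\mu+O(\ep^3))\int g$. So, for small $\ep$,
\[
 f_X(0)\vol(K)=\frac{n+p}p\,(1-\mu)\big(1-\eta_1\ep^2+O(\ep^3)\big)
 <\frac{n+p}p\,(1-\mu)\le\Big(\frac{n+p}n\,\mu\Big)^{-n/p}.
\]
The last step is the arithmetic--geometric mean inequality with the weights
$p/(n+p)$ and $n/(n+p)$. Thus \eqref{eq:p} fails for this $X$.
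\end{proof}

\end{document}
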